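# Limits of Robust and Efficient Estimation of Binary-Choice Regression Models under Heteroscedasticity and Contamination

Claude

*Autonomous unpublished manuscript*

Both heteroscedasticity and outliers distort probit and logit estimates. We determine how much protection against the two can be combined with efficiency. We estimate ratios of coefficients when the reciprocal error scale is an arbitrary measurable function within $h\le 1/2$ of one. The clean observations are i.i.d. and the dimension is fixed. The covariates have five moments, and one of them has a bounded, positive, continuous conditional density.

For known $h$ with $n^{-1/2}\ll h\ll1$, we derive a local minimax bound on the scale $(h/n)^{1/3}$. Under a rank condition, a symmetrically weighted likelihood attains it exactly. For unknown $h\ge(\ln\ln n/n)^{1/2}$, the best simultaneous bound has order $(h\ln\ln n/n)^{1/3}$, and we find its constant. An adaptively trimmed estimator comes arbitrarily close to this constant and is fully efficient at $h=0$. It keeps both properties under any prescribed number $o(m^*)$ of arbitrary outliers, where $m^*=n^{1/3}(\ln\ln n)^{2/3}$.

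The order $m^*$ cannot be raised. For every estimator with this guarantee under heteroscedasticity, $m\ge Cm^*$ misclassified responses increase the error in the homoscedastic model to order at least $(m/n)^{1/2}$. The proposed estimator attains this order.

*JEL classification:* C13, C14, C25

*Keywords:* adaptive estimation, binary-choice regression, heteroscedasticity, minimax bound, robust estimation, symmetric trimming

## 1. INTRODUCTION

The maximum likelihood estimator (MLE) of a probit or logit model is efficient if the model holds exactly. Robust alternatives were developed by Carroll and Pederson (1993), Bianco and Yohai (1996), and Gervini (2005), among others. Čížek (2007) proposed to trim the observations whose fitted probabilities are nearest to zero or one, whatever their responses, and to let the data choose the trimmed fraction, up to one third. He motivated this adaptive maximum symmetrically-trimmed likelihood estimator (MSTLE) by two deviations from the model, heteroscedasticity and contamination. His theorems concern the breakdown point and the behavior at the exact model. We ask how far any efficient estimator can go in handling both deviations.

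Heteroscedasticity of unknown form has a separate literature. Under a median restriction, regular root-$n$ estimation is impossible (Chamberlain 1986). The maximum score estimator (Manski 1985) converges at rate $n^{-1/3}$ (Kim and Pollard 1990), which is the minimax order under a margin condition (Mukherjee et al. 2019). Faster rates have been obtained from smoothness (Horowitz 1992, 1993; Khan 2013; Feng et al. 2019) or from further structural conditions (Liu et al. 2026). These results do not say what a given *amount* of heteroscedasticity costs, or how it interacts with outliers.

We bound the amount by $h$ and impose no smoothness on the error scale. Under the assumptions of Section 3, we obtain three results.

First, the gap between the rates $n^{-1/2}$ and $n^{-1/3}$ is filled by $(h/n)^{1/3}$. For known $h$ with $n^{-1/2}\ll h\ll1$, and under a rank condition, a soft form of symmetric trimming is locally asymptotically minimax among all estimators, including the constant. Čížek (2007, Section 5) suggested replacing hard trimming by weights, and this result identifies optimal weights.

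Second, we find the exact price of not knowing $h$. It is a factor $(\ln\ln n)^{1/3}$ with an explicit constant. Full efficiency at the parametric model and resistance to a prescribed number $o(m^*)$ of outliers add nothing to this price.

Third, the two kinds of robustness conflict beyond $m^*$. If heteroscedasticity is ignored, $o(\sqrt n/\ln^2 n)$ outliers can be absorbed without loss of efficiency. For an estimator that adapts to all $h\le1/2$, a constant multiple of $m^*$ misclassified responses already makes the error jump from order $n^{-1/2}$ to at least order $(\ln\ln n/n)^{1/3}$. To our knowledge, these three results are new.

Several of our tools are borrowed. The risk in Theorem 1 is that of Huber (1968). Matching kernel weights to a least favorable pair follows Sacks and Ylvisaker (1978) and Donoho (1994). Logistic fits that emphasize the decision boundary were studied by Eguchi and Copas (2002). Our selection rule uses the intersection principle of Lepski (1990) and Goldenshluger and Nemirovski (1997), with a grouped statistic in the spirit of Hosmer and Lemeshow (1980). Sharp logarithmic costs of pointwise adaptation are due to Lepski and Spokoiny (1997). Iterated logarithms caused by a multiplicity of scales appear in Spokoiny (1996) and Kirichenko and Grünwald (2020). Two-point bounds on contamination bias are treated by He and Simpson (1993).

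Section 2 defines the model and the estimators. Section 3 states their properties and the lower bounds. The proofs are in Appendices A and B.

## 2. HETEROSCEDASTIC BINARY-CHOICE MODEL AND ITS ESTIMATION

Write the covariates as $x=(v,w^\top)^\top$, where $v\in\mathbb R$ and $w\in\mathbb R^d$, $d\ge1$. The vector $w$ may contain an intercept and discrete variables. For a known link $F$, the response $y\in\{0,1\}$ satisfies

$$
P(y=1|x)=\eta(x)=F\{s(x)\,x^\top\beta\},\qquad \beta=\gamma\,(1,\theta^\top)^\top,\qquad |s(x)-1|\le h. \tag{1}
$$

Thus $1/s(x)$ is the scale of the latent error, and $h=0$ is the usual parametric model. The factor $\gamma$ is confounded with $s$, so the parameter of interest is $\theta$.

The parameter space $B$ is given by $\gamma\in[\gamma_-,\gamma_+]$ and $\theta\in\Theta$. Here $0<\gamma_-<\gamma_+$, and $\Theta$ is compact and convex with nonempty interior. For $0\le h\le1/2$, let $\mathcal P(h)$ be the set of pairs $(\beta,s)$ with $\beta\in B$, $s$ measurable, and $|s-1|\le h$. The distribution of $x$ is fixed and unknown.

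A sample is *$m$-contaminated* if at most $m$ of its $n$ observations have been replaced by arbitrary values. The replacement rule may be randomized and may depend on the sample and on $(\beta,s)$. We write

$$
l(y,t)=y\ln F(t)+(1-y)\ln\{1-F(t)\},\qquad f=F',\qquad f_0=f(0).
$$

### 2.1. Initial estimators

Let $\bar\theta$ be the maximum score estimator, that is, a maximizer over $t\in\Theta$ of

$$
S_n(t)=\frac1n\sum_{i=1}^n(2y_i-1)\,I(v_i+w_i^\top t\ge0),
$$

rounded to the nearest point of the lattice $n^{-1/3}\mathbb Z^d$. Let $\tilde\beta=\tilde\gamma(1,\tilde\theta^\top)^\top$ maximize $\sum_i l(y_i,x_i^\top b)\,I(\|x_i\|\le\ln n)$ over $b\in B$.

### 2.2. Symmetrically weighted likelihood

Suppose that $h>0$ is known, and put $\rho=(h/n)^{1/3}$. For a tuning vector $a\in\mathbb R^d$, define

$$
\hat\theta^{(W)}=\arg\max_{t\in\mathbb R^d}\sum_{i=1}^n\left(1-\frac{h\,|v_i+w_i^\top\bar\theta|}{\rho\,|w_i^\top a|}\right)_{+} l\{y_i,\tilde\gamma(v_i+w_i^\top t)\}. \tag{2}
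$$

The weight is zero if $w_i^\top a=0$. The objective is concave. As in MSTLE, observations far from the decision boundary are dropped whatever their responses. Unlike in adaptive MSTLE, the retained fraction tends to zero when $nh^2\to\infty$.

### 2.3. Adaptive symmetric trimming

For unknown $h$, put

$$
\lambda=\ln\ln n,\qquad r(h)=(h\lambda/n)^{1/3},\qquad q(h)=r(h)/h,\qquad m^*=n^{1/3}\lambda^{2/3}.
$$

Note that $nq(h)r(h)^2=\lambda$ and $(m^*/n)^{1/2}=r(1)$.

Fix $\delta>0$ and an outlier budget $\bar m=\bar m_n\ge1$ with $\bar m=o(m^*)$, for instance $\bar m=n^{1/3}$. For large $n$, let $L=\lceil\ln\min(\lambda,m^*/\bar m)\rceil$. Then $L\to\infty$, and every fixed power of $L$ is both $o(\lambda)$ and $o(m^*/\bar m)$. The candidate levels of heteroscedasticity form the grid

$$
\mathcal H=\{\tfrac12e^{-k/\lambda}:k=0,1,\dots\}\cap[(\lambda/n)^{1/2},\tfrac12].
$$

**Step 1: fit each level.** Partition $[-L,L)^{d+1}$ into $J=(2L^2)^{d+1}$ cubes of side $1/L$. At level $H\in\mathcal H$, observation $i$ belongs to the cell $A$ if

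$$
\big((v_i+w_i^\top\bar\theta)/q(H),\,w_i\big)\in A.
$$

Observations in no cell are trimmed. Let $n_A$ be the cell count and $F_i^\pm(b)=F(x_i^\top b\pm H|x_i^\top b|)$. Define

$$
e_A(b)=\max\Big\{0,\ \sum_{i\in A}\{y_i-F_i^+(b)\},\ \sum_{i\in A}\{F_i^-(b)-y_i\}\Big\},
$$

$$
D_H(b)^2=\sum_A\frac{2\,e_A(b)^2}{n_A+nq(H)/J^2}. \tag{3}
$$

Let $b_H$ minimize $D_H$ over $B$, and let $\theta_H$ be the corresponding value of $\theta$. Call $H$ *accepted* if $D_H(b_H)\le\sqrt\lambda/L$.

**Step 2: combine the levels.** Put $\gamma_H=\tilde\gamma$ if $H\le1/\lambda$, and $\gamma_H=\gamma_+$ otherwise. Define seminorms $\hat N_H$ by

$$
\hat N_H(a)^3=\frac43f_0^2\gamma_H^2\cdot\frac1{2n^{3/4}}\sum_{i=1}^n|w_i^\top a|^3\,I\big(|v_i+w_i^\top\bar\theta|\le n^{-1/4},\ \|w_i\|\le L\big),
$$

and let

$$
\mathcal B_H=\{t:\hat N_H(t-\theta_H)\le(1+\delta)r(H)\}.
$$

Take the smallest $\hat H\in\mathcal H$ such that the sets $\mathcal B_H$ with accepted $H\ge\hat H$ have a common point. An intersection of no sets is $\mathbb R^d$. Let $\check\theta$ be the Euclidean projection of $\tilde\theta$ on this intersection.

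**Step 3: guard against many outliers.** Set $\hat\theta^{(A)}=\check\theta$ if $\|\check\theta-\bar\theta\|\le r(1)$, and $\hat\theta^{(A)}=\bar\theta$ otherwise.

## 3. PROPERTIES OF THE ESTIMATORS AND LOWER BOUNDS

The following conditions are in force throughout.

**Assumptions**

1. The link $F:\mathbb R\to(0,1)$ is increasing and $F(0)=1/2$. The functions $\ln F$ and $\ln(1-F)$ have continuous, bounded, strictly negative second derivatives.
2. The clean observations are i.i.d., $E\|x\|^5<\infty$, and $E(ww^\top)$ is positive definite.
3. Given $w$, the variable $v$ has a density $g(v|w)$ that is bounded in $(v,w)$, and positive and continuous in $v$.

Both probit and logit satisfy Assumption 1. The sharp constants are expressed through

$$
N_\beta(a)=\Big\{\frac43f_0^2\gamma^2\,E\big[g(-w^\top\theta|w)\,|w^\top a|^3\big]\Big\}^{1/3}. \tag{4}
$$

This is a norm on $\mathbb R^d$. It is continuous in $(\beta,a)$, and hence equivalent to the Euclidean norm uniformly over $\beta\in B$. Its dual is $N_\beta^*(c)=\max\{c^\top a:N_\beta(a)\le1\}$.

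Below, $\beta_0=\gamma_0(1,\theta_0^\top)^\top$ is any fixed interior point of $B$, and $P_0$ is the homoscedastic model at $\beta_0$.

All lower bounds rest on one construction. Heteroscedasticity of size $h$ can hide a shift $\Delta$ of $\theta$ everywhere outside a strip of width about $\|\Delta\|/h$ around the decision boundary. The remaining discrepancy has Kullback–Leibler divergence of order $\|\Delta\|^3/h$, which governs estimation. Its total variation is of order $\|\Delta\|^2/h$, which governs the effect of outliers.

### 3.1. Known amount of heteroscedasticity

Fix $a\ne0$ and put

$$
M=E\big[g(-w^\top\theta_0|w)\,|w^\top a|\,ww^\top\big],\qquad c=Ma.
$$

Every $c\neq0$ arises in this way, from a minimizer $a$ of $\frac13E[g(-w^\top\theta_0|w)|w^\top a|^3]-c^\top a$. For an estimator $T$ of $c^\top\theta$, consider the risk

$$
R(T)=\max\big\{P(T-c^\top\theta\ge\rho\,c^\top a),\ P(T-c^\top\theta\le-\rho\,c^\top a)\big\}.
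$$

Rescaling $a$ keeps the direction of $c$ and yields every error tolerance on the scale $\rho$.

**Theorem 1** *Let $h\to0$ and $nh^2\to\infty$, and let the sample be clean. Put $\mathcal P_n=\{(\beta,s)\in\mathcal P(h):\|\beta-\beta_0\|\le\epsilon_n\}$, where $\epsilon_n\to0$ and $\epsilon_n/\rho\to\infty$. Every sequence of estimators satisfies*

$$
\liminf_{n\to\infty}\ \sup_{\mathcal P_n}R(T)\ \ge\ \Phi\Big(-\sqrt{2N_{\beta_0}(a)^3}\Big),
$$

*where $\Phi$ is the standard normal distribution function. If $M$ is nonsingular, then $\sup_{\mathcal P_n}R(c^\top\hat\theta^{(W)})$ converges to this bound.*

The rank condition holds whenever $P(w^\top a=0)=0$. The gain over the maximum score rate is the factor $h^{1/3}$, and it requires no derivatives of $s$ or $g$. The result is local: the contrast $c$ for which a given $a$ is optimal depends on $\beta_0$ and on the design.

### 3.2. Unknown amount of heteroscedasticity

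**Theorem 2** *The estimator $\hat\theta^{(A)}$ has the following properties, each uniformly over the contamination rules concerned.*

*(a) Under $P_0$ and $\bar m$-contamination, $\hat\theta^{(A)}=\hat\theta^{(MLE)}+o_P(n^{-1/2})$, where the MLE is computed from the clean sample.*

*(b) Under $\bar m$-contamination,*

$$
\sup_{(\lambda/n)^{1/2}\le h\le1/2}\ \sup_{\mathcal P(h)}\ P\big\{N_\beta(\hat\theta^{(A)}-\theta)>(1+2\delta)\,r(h)\big\}\to0.
$$

*(c) Under $m$-contamination with any $m=m_n\le n$, we have $\hat\theta^{(A)}-\theta=O_P\{r(1)+(m/n)^{1/2}\}$ uniformly over $\mathcal P(1/2)$.*

Part (b) bounds the error in every contrast $c^\top\theta$ by $(1+2\delta)N_\beta^*(c)r(h)$. The factor $1+2\delta$ cannot be replaced by a number below one. This remains true if we estimate only one contrast, exclude outliers, give up efficiency, and shorten the range of $h$.

**Theorem 3** *Let $c\ne0$, $0<\delta<1$, and $0<\kappa_1<\kappa_2<1/2$. For clean samples and every sequence of estimators $T$,*

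$$
\sup_{n^{-\kappa_2}\le h\le n^{-\kappa_1}}\ \sup_{\mathcal P(h)}\ P\big\{|T-c^\top\theta|>(1-\delta)\,N_\beta^*(c)\,r(h)\big\}\to1.
$$

*The parameter $\beta$ may be restricted to any fixed neighborhood of $\beta_0$.*

For example, in a logit model with an intercept and one regressor of density $g$, the sharp bound on the error in $\theta$ is

$$
\left\{\frac{12\,h\ln\ln n}{\gamma^2\,g(-\theta)\,n}\right\}^{1/3}.
$$

### 3.3. Number of tolerable outliers

The next result holds at every sample size.

**Theorem 4** *There is $c_0>0$, depending only on $F$, $B$, $\beta_0$, and the design, with the following property. For all $0<h\le1/2$ and real $1\le m\le n$, there exist*

- *an element $P_1$ of $\mathcal P(h)$, depending only on $h$ and $m/n$, with $\|\theta_1-\theta_0\|=c_0(hm/n)^{1/2}$, and*
- *a randomized rule that changes at most $m$ responses, and no covariates, in a sample from $P_0$,*

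*such that the law of the changed sample is within total variation distance $2/m$ of the law of a clean sample from $P_1$.*

**Corollary 1** *Let $\hat\theta$ be any sequence of estimators, and put $c_1=c_0/3$.*

*(a) Suppose that $\sup_{\mathcal P(1/2)}P\{\|\hat\theta-\theta\|>Cr(1)\}\to0$ on clean samples for some $C$. Then there is $C'$ such that, whenever $C'm^*\le m\le n$, changing at most $m$ responses under $P_0$ makes $\|\hat\theta-\theta_0\|\ge c_1(m/n)^{1/2}$ with probability tending to one.*

*(b) Suppose that $\hat\theta$ is consistent at each element of $\mathcal P(h)$ for a fixed $h>0$. Then, for each $\varepsilon\in(0,1]$, changing at most $\varepsilon n$ responses under $P_0$ makes $\hat\theta$ converge in probability to a point at distance $c_0\sqrt{h\varepsilon}$ from $\theta_0$.*

*(c) Let $n^{1/3}\le m=o(\sqrt n/\ln^2n)$. If $\hat\theta$ is root-$n$ consistent at $P_0$ under every $m$-contamination, then on clean samples*

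$$
\sup_{\mathcal P(1/2)}P\{\|\hat\theta-\theta\|\ge c_1(m/n)^{1/2}\}\to1.
$$

*Conversely, for any $\omega_n\to\infty$, some estimator is efficient under $m$-contamination in the sense of Theorem 2(a) and has error $O_P\{\omega_n(m/n)^{1/2}\}$ uniformly over $\mathcal P(1/2)$.*

Theorem 2(b) implies the hypothesis of part (a). The condition $\bar m=o(m^*)$ therefore has the right order, and the rate in Theorem 2(c) is optimal for $m\ge C'm^*$ among estimators satisfying Theorem 2(b).

Part (b) assumes no rate. It shows that an estimator whose asymptotic bias at $P_0$ under $\varepsilon n$-contamination is $O(\varepsilon)$ must be inconsistent somewhere in $\mathcal P(h)$, however small $h>0$ is.

## 4. CONCLUSION

In model (1), symmetric trimming is an optimal device against heteroscedasticity, provided that it may discard almost all observations. It is compatible with full efficiency and with $o(m^*)$ arbitrary outliers. No estimator can keep both efficiency and the guarantee of Theorem 2(b) under a large constant multiple of $m^*$ outliers.

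The upper bounds are asymptotic, and the approximations behind Theorem 2 take effect very slowly. The estimator $\hat\theta^{(A)}$ thus serves to establish what is attainable, and we make no claim about its performance in small samples. Dependent observations and growing dimension are not covered.

## A. Auxiliary results

Uniform statements are proved along arbitrary sequences of parameters and contamination rules. The letters $C$ and $C_1$ denote positive constants that may change between occurrences. Dots denote derivatives of $l(y,t)$ in $t$.

By Assumption 1, $\ddot l$ is bounded and $|\dot l(y,t)|\le C(1+|t|)$. The function $f$ is continuous. It is positive because $f/F$ is nonnegative and strictly decreasing. It is at most $2f_0$ because $f/F$ decreases and $f/(1-F)$ increases. Moreover,

$$
\dot l(y,t)=\frac{\{y-F(t)\}f(t)}{F(t)\{1-F(t)\}},\qquad \dot l(y,0)^2=4f_0^2,\qquad \frac{\ddot l(0,0)+\ddot l(1,0)}2=-4f_0^2. \tag{5}
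$$

**Lemma 1** *The following statements hold under $m$-contamination, uniformly over $\mathcal P(h)$, $0\le h\le 1/2$.*

*(a) $\bar\theta-\theta=O_P\{n^{-1/3}+(m/n)^{1/2}\}$.*

*(b) If $m=o(\sqrt n/\ln^2n)$, then $\tilde\beta-\beta=O_P(n^{-1/2}+h)$, and under $P_0$ also $\tilde\theta=\hat\theta^{(MLE)}+o_P(n^{-1/2})$.*

*Proof.* (a) Let $S_n$ refer to the clean sample, and put $S=ES_n$ and $u=v+w^\top\theta$. The difference $S(\theta)-S(t)$ is the integral of $|2\eta-1|$ over the set where $v$ lies between $-w^\top\theta$ and $-w^\top t$.

For $\|w\|\le R$, these values of $v$ lie in a fixed compact interval. On that interval, $|2\eta-1|\ge C_1|u|$ and $g(v|w)\ge g_R(w)>0$. For $R$ large, Assumption 2 gives

$$
S(\theta)-S(t)\ge\tfrac12C_1E\big[g_R(w)\{w^\top(t-\theta)\}^2I(\|w\|\le R)\big]\ge\|t-\theta\|^2/C.
$$

For a VC-subgraph class with envelope $U$, the expected supremum of the absolute centered sample mean is at most $C(EU^2/n)^{1/2}$, with $C$ depending only on the VC index (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). The summands of $S_n(t)-S_n(\theta)$ with $\|t-\theta\|\le\epsilon$ form such a class. Its envelope is $I(|u|\le\epsilon\|w\|)$, so the bound is $C(\epsilon/n)^{1/2}$.

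The maximizer $\hat t$ from the contaminated sample satisfies $S_n(\hat t)\ge S_n(\theta)-2m/n$. Put $\epsilon=n^{-1/3}+(m/n)^{1/2}$. For large $k$, Markov's inequality on dyadic shells gives

$$
P(\|\hat t-\theta\|>2^k\epsilon)\le C\sum_{j\ge k}\frac{(2^j\epsilon/n)^{1/2}}{4^j\epsilon^2}\le C\,2^{-3k/2}.
$$

Rounding adds $O(n^{-1/3})$.

(b) Divide the objective by $n$. All its terms are concave. For a large fixed $R$, the unchanged observations with $\|x_i\|\le R$ make it strongly concave on the convex set $B$, with a fixed modulus and probability tending to one. Hence $\|\tilde\beta-\beta\|$ is at most a constant times the norm of the gradient at $\beta$.

Contamination changes that gradient by $O(m\ln^2n/n)=o(n^{-1/2})$. The clean gradient has variance $O(1/n)$. It has mean $O(h)$, by (5) and $|\eta-F(x^\top\beta)|\le Ch\|x\|$. This proves the rate.

Under $P_0$, the part of the clean gradient omitted by truncation has mean zero and variance $o(1/n)$. The negative Hessian converges to the Fisher information uniformly on shrinking neighborhoods of $\beta_0$, since $\ddot l$ is bounded and continuous and the outliers contribute $O(m\ln^2n/n)$. Thus $\tilde\beta$ has the same linear expansion as the MLE, and the delta method applies. $\square$

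We next construct the least favorable models. For $\theta_0+\Delta\in\Theta$, put $u_0=v+w^\top\theta_0$ and $u=u_0+w^\top\Delta$. Define $s$ by

$$
s(x)\,u=u-\operatorname{sgn}(w^\top\Delta)\min(|w^\top\Delta|,h|u|),
$$

with $s=1$ where $u=0$. Then $|s-1|\le h$. Together with $\gamma=\gamma_0$ and $\theta=\theta_0+\Delta$, this gives an element $P_{\Delta,h}$ of $\mathcal P(h)$ with

$$
\eta(x)=F\big[\gamma_0\{u_0+\operatorname{sgn}(w^\top\Delta)(|w^\top\Delta|-h|u|)_+\}\big]. \tag{6}
$$

Note that $P_{0,h}=P_0$.

**Lemma 2** *Fix $a\ne0$. Let $h\to0$, $r>0$, and $q=r/h\to0$. For $j\in\{0,-1\}$, let $\Lambda=\ln(dP_{ra,h}/dP_{jra,h})$ for one observation. Under $P_{ra,h}$,*

$$
\frac{E\Lambda}{qr^2}\to(1-j)^2N_{\beta_0}(a)^3,\qquad \frac{E\Lambda^2}{qr^2}\to2(1-j)^2N_{\beta_0}(a)^3,
$$

*and $E[\Lambda^2I(|\Lambda|>\epsilon)]=o(qr^2)$ for each $\epsilon>0$.*

*Proof.* Put $z=u_0/q$. Its conditional density is $q\,g(qz-w^\top\theta_0|w)$. For $j\in\{-1,0,1\}$, the argument of $F$ in (6) under $P_{jra,h}$ is

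$$
t_j=\gamma_0\big\{qz+jr\operatorname{sgn}(w^\top a)(|w^\top a|-|z+jh\,w^\top a|)_+\big\}.
$$

Hence $\Lambda=l(y,t_1)-l(y,t_j)$ vanishes unless $|z|\le2|w^\top a|$. On that set, $|t_j|\le Cq\|w\|$ and $|t_1-t_j|\le Cr\|w\|$.

Since $E\{\dot l(y,t_1)|x\}=0$, Taylor's formula gives

$$
|E(\Lambda|x)|\le Cr^2\|w\|^2,\qquad |\Lambda|\le Cr(1+\|w\|)^2.
$$

For fixed $(z,w)$, it also gives, by (5),

$$
r^{-2}E(\Lambda|x)\to2f_0^2\gamma_0^2(1-j)^2(|w^\top a|-|z|)_+^2,
$$

and $r^{-2}E(\Lambda^2|x)$ tends to twice this limit. Finally, $\int(|w^\top a|-|z|)_+^2dz=\frac23|w^\top a|^3$. All three claims follow by dominated convergence, because $g$ is bounded and $E\|w\|^5<\infty$. $\square$

The last lemma is deterministic. Let $\bar D_H$ and $\bar e_A$ denote $D_H$ and $e_A$ computed from the clean covariates with $\eta(x_i)$ in place of $y_i$. For a fixed center $\bar\theta$, let $P(A)$ be the probability that a clean observation belongs to the cell $A$. Call $A$ *heavy* if $P(A)\ge q(H)L/J^2$. We use the condition

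$$
n_A\ge(1-1/L)\,nP(A)\quad\text{for all heavy cells }A. \tag{7}
$$

**Lemma 3** *Consider sequences of levels $H\in\mathcal H$, pairs $(\beta,s)\in\mathcal P(h)$ with $h\le H$, centers with $\|\bar\theta-\theta\|\le q(H)$, covariate samples satisfying (7), and points $b=\gamma'(1,t^\top)^\top\in B$. Put $a_n=(t-\theta)/r(H)$.*

*(a) If $\bar D_H(b)^2/\lambda\to0$, then $a_n\to0$.*

*(b) If $H$, $q(H)$, and $h/H$ tend to zero and $\limsup\bar D_H(b)^2/\lambda\le1$, then $\limsup N_\beta(a_n)\le1$.*

*Proof.* Write $r=r(H)$, $q=q(H)$, $\pi=h/H$, and $z=(v+w^\top\theta)/q$. Define $\kappa$ and $\alpha$ by $\gamma'=\gamma(1+H\kappa)$ and $\alpha=(\gamma'/\gamma)a_n$. With $\omega=\kappa z+w^\top\alpha$ and $t^0=s(x)x^\top\beta$, we have

$$
x^\top b=x^\top\beta+\gamma r\omega,\qquad H|x^\top b|\le\gamma r(|z|+H|\omega|),\qquad |t^0-x^\top\beta|\le\gamma r\pi|z|.
$$

Put $G(z,w)=\{(1-H)|\omega|-(1+\pi)|z|\}_+$. Wherever $G>0$,

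$$
\begin{aligned}
F^-(b)-\eta&\ge F(t^0+\gamma rG)-F(t^0)&&\text{if }\omega>0,\\
\eta-F^+(b)&\ge F(t^0)-F(t^0-\gamma rG)&&\text{if }\omega<0.
\end{aligned} \tag{8}
$$

Fix $R>0$. If $\|(\kappa,\alpha)\|>R$, shrink this vector to norm $R$ in the definitions of $\omega$ and $G$, leaving $b$ unchanged. This preserves the sign of $\omega$ and does not increase $G$, so (8) remains true.

Pass to a subsequence along which $\beta,H,q,\pi$, and the shrunken $(\kappa,\alpha)$ converge. We claim that

$$
\liminf\frac{\bar D_H(b)^2}{\lambda}\ \ge\ \mathcal I:=2\,E\int\varphi(z,w)^2\,g(qz-w^\top\theta|w)\,dz,\qquad \varphi=\gamma f(\gamma qz)\,G, \tag{9}
$$

where $\varphi$ and $\mathcal I$ are evaluated at the limits.

To prove (9), let $\mathcal K$ be a compact subset of the open set $\{\varphi>0\}$. Because $\|\bar\theta-\theta\|\le q$, the cells are convex sets of diameter $O(1/L)$ in the coordinates $(z,w)$, and they eventually cover $\mathcal K$. For large $n$, $G$ is positive and $\omega$ has constant sign on each cell meeting $\mathcal K$. Also $r\to0$ and $t^0=\gamma qz+O(r|z|)$. Thus (8) gives, uniformly over these cells,

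$$
\bar e_A(b)\ge\{1-o(1)\}\,n_A\,r\sup_A\varphi.
$$

For heavy cells, (7) implies $n_A^2/(n_A+nq/J^2)\ge\{1-o(1)\}nP(A)$. The other cells have total probability at most $qL/J=o(q)$. Therefore

$$
\bar D_H(b)^2\ge2\{1-o(1)\}\,nr^2\big\{E[\varphi^2I_{\mathcal K}]-o(q)\big\}.
$$

The conditional density of $z$ is $q\,g(qz-w^\top\theta|w)$, and $nqr^2=\lambda$. Applying Fatou's lemma and then letting $\mathcal K$ increase to $\{\varphi>0\}$ proves (9).

(a) Take $R=5$, and suppose that $a_n$ stays away from zero along a subsequence. The limit then has either $\alpha\ne0$, or $\alpha=0$ and $|\kappa|=5$. In the first case, $G>0$ near $z=0$ whenever $w^\top\alpha\ne0$, which has positive probability. In the second case, $G\ge|z|/2$. Either way $\mathcal I>0$, a contradiction.

(b) Here

$$
\mathcal I=2f_0^2\gamma^2E\Big[g(-w^\top\theta|w)\int(|\kappa z+w^\top\alpha|-|z|)_+^2\,dz\Big].
$$

The inner integral is infinite if $|\kappa|>1$. It is convex and even in $\kappa$, so it is smallest at $\kappa=0$. Hence $\mathcal I\ge N_\beta(\alpha)^3$, and $\mathcal I\le1$ forces $|\kappa|\le1$ and $N_\beta(\alpha)\le1$.

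Choose $R$ strictly larger than the supremum of the norms of such pairs over $\beta\in B$. Then there is eventually no shrinking along the subsequence. So $\kappa$ is bounded, $\gamma'/\gamma\to1$, and $a_n$ converges to the limiting $\alpha$. Every subsequence has a further subsequence of this kind, which proves the claim. $\square$

## B. Proofs

**Proof of Theorem 1.** *Lower bound.* Write $N=N_{\beta_0}(a)$ and $q=\rho/h$, so that $q\to0$ and $nq\rho^2=1$. The models $P_\pm=P_{\pm\rho a,h}$ eventually belong to $\mathcal P_n$. Their two risks add up to at least

$$
P_+(T\le c^\top\theta_0)+P_-(T\ge c^\top\theta_0).
$$

By Lemma 2 with $j=-1$ and the Lindeberg theorem, the sample log-likelihood ratio of $P_+$ to $P_-$ converges under $P_+$ to $\mathcal N(4N^3,8N^3)$. Replacing $a$ by $-a$ shows that it converges under $P_-$ to $\mathcal N(-4N^3,8N^3)$. By the Neyman–Pearson lemma, the displayed sum is at least $2\Phi(-\sqrt{2N^3})-o(1)$.

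*Attainment.* Take any sequence $(\beta,s)\in\mathcal P_n$. Put

$$
z_i=\frac{v_i+w_i^\top\theta}{q},\qquad \sigma_i=\frac{s(x_i)-1}h\in[-1,1],\qquad g_0=g(-w^\top\theta_0|w).
$$

Let $K(z,w)=(1-|z|/|w^\top a|)_+$, with $K=0$ if $w^\top a=0$. Then

$$
\int K\,dz=|w^\top a|,\quad \int K^2dz=\tfrac23|w^\top a|,\quad \int Kz\,dz=0,\quad \int K|z|\,dz=\tfrac13|w^\top a|^2. \tag{10}
$$

By Lemma 1, $\tilde\gamma=\gamma(1+h\kappa)$ with $\kappa=O_P(1)$. With arbitrarily high probability, $\bar\theta$ is one of a bounded number of lattice points within $O(n^{-1/3})$ of $\theta$. The main terms of expansion (12) below involve neither $\bar\theta$ nor $\kappa$. It therefore suffices to prove (12) for a deterministic sequence of such lattice points, uniformly over bounded $\kappa$.

The weights in (2) are $k_i=K(z_i+w_i^\top e,w_i)$, where $e=(\bar\theta-\theta)/q=O(h^{2/3})\to0$. They vanish unless $|z_i|\le C\|w_i\|$.

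Set $t=\theta+\rho\tau$, and let $V(\tau)$ be the gradient of the objective in $\tau$, divided by $\tilde\gamma$. Expanding around the true index $t_i^0=s(x_i)\gamma qz_i$ gives

$$
V(\tau)=\rho\sum_ik_iw_i\dot l(y_i,t_i^0)+\frac1{nq}\sum_ik_iw_i\ddot l(y_i,t_i^*)\{\gamma(\kappa-\sigma_i)z_i+\tilde\gamma w_i^\top\tau\}. \tag{11}
$$

Here $|t_i^*|\le Cq\|w_i\|$ whenever $k_i>0$, uniformly over bounded $(\kappa,\tau)$.

The summands in the first term are centered. Replacing $k_i$ by $K(z_i,w_i)$ changes this term by a variable whose variance tends to zero, by dominated convergence. Call the resulting term $\xi_n$. Its summands are bounded by $C\rho(1+\|w_i\|)^2I(|z_i|\le C\|w_i\|)$. The fifth moment gives the Lindeberg condition, so by (5) and (10),

$$
\xi_n\to\mathcal N(0,\tfrac83f_0^2M)\quad\text{in distribution}.
$$

In the second term of (11), replace $\ddot l(y_i,t_i^*)$ by $\ddot l(y_i,0)$. The expected supremum of the resulting error is at most

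$$
C\,E\Big[\|w\|^3\max_y\sup_{|t|\le Cq\|w\|}|\ddot l(y,t)-\ddot l(y,0)|\Big]\to0.
$$

Three averages remain. They are $(nq)^{-1}\sum_ik_i\ddot l(y_i,0)w_i\zeta_i$ with $\zeta_i=z_i$, $\zeta_i=\sigma_iz_i$, and $\zeta_i=w_i^\top$. Each has variance $O(1/(nq))=o(1)$. By (5), (10), and dominated convergence, their means are, up to $o(1)$, equal to $0$, $-4f_0^2b_n$, and $-4f_0^2M$, respectively, where

$$
b_n=E\Big[g_0\,w\int K(z,w)\,\sigma\,z\,dz\Big]
$$

and $\sigma=(s-1)/h$ is viewed as a function of $(z,w)$. Consequently, uniformly over bounded $\tau$,

$$
V(\tau)=\xi_n+4f_0^2\gamma_0(b_n-M\tau)+o_P(1). \tag{12}
$$

The affine part of (12) has a tight root, because $M$ is positive definite. With probability tending to one, $V$ points inward on any fixed sphere around that root. By concavity, the maximizer $\hat\tau=(\hat\theta^{(W)}-\theta)/\rho$ then exists and satisfies

$$
c^\top\hat\tau=a^\top M\hat\tau=\frac{a^\top\xi_n}{4f_0^2\gamma_0}+a^\top b_n+o_P(1).
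$$

Put $\mu=c^\top a=E[g_0|w^\top a|^3]$. The first term is asymptotically normal with variance $\mu/(6f_0^2\gamma_0^2)$, and (10) gives $|a^\top b_n|\le\mu/3$. Each of the events $c^\top\hat\tau\ge\mu$ and $c^\top\hat\tau\le-\mu$ thus has asymptotic probability at most

$$
\Phi\Big(-\tfrac23\mu\sqrt{6f_0^2\gamma_0^2/\mu}\Big)=\Phi\big(-\sqrt{2N^3}\big).\qquad\square
$$

**Proof of Theorem 2.** Part (c) follows from Step 3 and Lemma 1(a).

For (a) and (b), take a sequence $(\beta,s)\in\mathcal P(h)$, with $h=0$ in case (a). Let $H^*$ be the smallest level in $\mathcal H$ with $H^*\ge h$. Define the set of exceptional levels

$$
\mathcal E=\{H\in\mathcal H:\ H\ge H^*,\ \text{and either } H\le\lambda H^*\text{ or }H>1/\lambda\}.
$$

Then $H^*\in\mathcal E$, $|\mathcal E|=O(\lambda\ln\lambda)$, and $|\mathcal H|\le\lambda\ln n$. Every other level $H\ge H^*$ satisfies

$$
H\le1/\lambda,\qquad h/H\le1/\lambda,\qquad q(H)\le\lambda^{-2/3}. \tag{13}
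$$

By Lemma 1(a), $\bar\theta-\theta=o_P\{r(1)\}$. With probability tending to one, $\bar\theta$ thus belongs to the deterministic set $\mathcal T$ of lattice points within $r(1)$ of $\theta$. We have $|\mathcal T|=O(\lambda^{d/3})$, and $r(1)\le q(H)$ for all levels.

*Counts and noise.* Consider the clean sample, a level $H$, and a fixed center in $\mathcal T$. By Chernoff's bound, a heavy cell violates (7) with probability at most

$$
\exp\{-nP(A)/(2L^2)\}\le\exp\{-n^{2/3}/(2LJ^2)\}.
$$

Hence (7) holds simultaneously for all levels and centers with probability tending to one.

Put $\nu=nq(H)/J^2$ and

$$
Z_H^2=\sum_A\frac{2\big[\sum_{i\in A}\{y_i-\eta(x_i)\}\big]^2}{n_A+\nu}.
$$

For nonempty cells, let $X_A=2n_A^{-1/2}\sum_{i\in A}\{y_i-\eta(x_i)\}$. Given the covariates, these variables are independent, and Hoeffding's lemma gives $Ee^{tX_A}\le e^{t^2/2}$. Integrating this inequality over a centered normal $t$ with variance $1-1/L$ yields $E\exp\{(1-1/L)X_A^2/2\}\le L^{1/2}$. Since $Z_H^2\le\sum_AX_A^2/2$,

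$$
P(Z_H^2>z)\le L^{J/2}e^{-(1-1/L)z}.
$$

The quantity $J\ln L$ is bounded by a fixed power of $L$. Also, $\ln|\mathcal H\times\mathcal T|\le\lambda+O(\ln\lambda)$ and $\ln|\mathcal E\times\mathcal T|=O(\ln\lambda)$. Union bounds therefore give

$$
\max_{\mathcal H\times\mathcal T}Z_H\le\{1+o_P(1)\}\sqrt\lambda,\qquad \max_{\mathcal E\times\mathcal T}Z_H=o_P(\sqrt\lambda/L). \tag{14}
$$

*Outliers.* Let $D_H^\circ$ be the statistic (3) for the clean sample, with the same center $\bar\theta$. Contamination changes each $e_A$ by at most $2\bar m$ and each $n_A$ by at most $\bar m=o(\nu)$. Since $nq(H)\ge n^{2/3}\lambda^{1/3}$,

$$
\bar m\sqrt{J/\nu}\le\sqrt\lambda\,J^{3/2}\,\bar m/m^*=o(\sqrt\lambda/L).
$$

The triangle inequality now gives, uniformly in $H$ and $b$,

$$
D_H(b)=\{1+o(1)\}D_H^\circ(b)+o(\sqrt\lambda/L),\qquad |D_H^\circ(b)-\bar D_H(b)|\le Z_H. \tag{15}
$$

*Accuracy of accepted fits.* For $H\ge h$, we have $\bar D_H(\beta)=0$. By (14) and (15), $H^*$ is accepted with probability tending to one.

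The same displays bound $\bar D_H(b_H)$ uniformly over the accepted levels. The bound is $o_P(\sqrt\lambda)$ on $\mathcal E$ and $\{1+o_P(1)\}\sqrt\lambda$ elsewhere. On events of probability tending to one, these $o_P$ terms can be replaced by deterministic $o$ terms. On those events, Lemma 3 and (13) imply, uniformly over accepted $H\ge H^*$,

$$
\|\theta_H-\theta\|=o\{r(H)\}\quad(H\in\mathcal E),\qquad N_\beta(\theta_H-\theta)\le\{1+o(1)\}r(H)\quad(H\notin\mathcal E). \tag{16}
$$

Indeed, a sequence of samples and levels violating (16) would contradict that lemma.

*Estimated norms.* Fix $a$ and a center in $\mathcal T$. For the clean sample, the normalized sum in the definition of $\hat N_H(a)^3$ has variance $O(L^6n^{-3/4})$. Its mean is $E[g(-w^\top\theta|w)|w^\top a|^3]+o(1)$, uniformly over the centers, by dominated convergence along subsequences on which $\theta$ converges. The outliers change it by $O(\bar mL^3n^{-3/4})=o(1)$.

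Chebyshev's inequality and a union bound over $\mathcal T$ give convergence in probability for each $a$. For seminorms on $\mathbb R^d$, such convergence is uniform on the unit sphere. Hence

$$
\hat N_H(a)/N_\beta(a)=(\gamma_H/\gamma)^{2/3}\{1+o_P(1)\}
$$

uniformly in $H$ and $a\ne0$. In particular, the ratio is bounded with probability tending to one. It is at least $1-o_P(1)$ if $H>1/\lambda$, because then $\gamma_H=\gamma_+$. It equals $1+o_P(1)$ if $H^*\le H\le1/\lambda$, because then $h\le1/\lambda$ and Lemma 1(b) applies.

*Proof of (b).* By (16) and the norm comparison, $\theta\in\mathcal B_H$ for all accepted $H\ge H^*$, with probability tending to one. Then $\hat H\le H^*$ and $\check\theta\in\mathcal B_{H^*}$. Since $H^*\in\mathcal E$ and $H^*\le e^{1/\lambda}h$,

$$
N_\beta(\check\theta-\theta)\le N_\beta(\check\theta-\theta_{H^*})+N_\beta(\theta_{H^*}-\theta)\le\{1+\delta+o_P(1)\}\,r(h).
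$$

If Step 3 replaces $\check\theta$ by $\bar\theta$, then $\|\check\theta-\theta\|\ge\{1-o_P(1)\}r(1)$, whereas $\|\bar\theta-\theta\|=o_P\{r(1)\}$. With probability tending to one, Step 3 therefore does not increase the error in the norm $N_\beta$.

*Proof of (a).* Now $H^*=\min\mathcal H$. Every level has $r(H)\ge(\lambda/n)^{1/2}$, while $\tilde\theta-\theta_0=O_P(n^{-1/2})$. By (16) and $\delta>0$, the point $\tilde\theta$ belongs to $\mathcal B_H$ for all accepted $H$ with probability tending to one. In addition, $\tilde\theta-\bar\theta=o_P\{r(1)\}$. Thus $P(\hat\theta^{(A)}=\tilde\theta)\to1$, and Lemma 1(b) completes the proof. $\square$

**Proof of Theorem 3.** Choose $a$ with $N_{\beta_0}(a)=1-\delta/2$ and $c^\top a=(1-\delta/2)N_{\beta_0}^*(c)$. The interval $[n^{-\kappa_2},n^{-\kappa_1}]$ contains a geometric progression $h_1,\dots,h_{k_n}$ with ratio $(8/\delta)^3$ and $k_n\ge C_1\ln n$.

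Put $r_k=r(h_k)$ and $P_k=P_{r_ka,h_k}$. The parameters $\beta_k$ of these models tend to $\beta_0$ uniformly in $k$. Let $A_k$ be the event

$$
|T-c^\top(\theta_0+r_ka)|\le(1-\delta)N_{\beta_k}^*(c)\,r_k.
$$

For large $n$, $(1-\delta)N_{\beta_k}^*(c)\le(1-3\delta/4)N_{\beta_0}^*(c)$. On $A_k$, therefore,

$$
\frac{T-c^\top\theta_0}{N_{\beta_0}^*(c)}\in\Big[\frac{\delta r_k}4,\ 2r_k\Big).
$$

These intervals are disjoint because $r_{k+1}=8r_k/\delta$. Hence $P_0(A_k)\le1/k_n$ for some $k$, depending on $n$.

For this $k$, both $h_k$ and $q(h_k)$ tend to zero. Let $\Lambda_n$ be the sample log-likelihood ratio of $P_k$ to $P_0$. By Lemma 2 with $j=0$, under $P_k$ it has mean $\{(1-\delta/2)^3+o(1)\}\lambda$ and variance $O(\lambda)$. Chebyshev's inequality gives

$$
P_k(A_k)\le e^{(1-\delta/2)\lambda}P_0(A_k)+P_k\{\Lambda_n>(1-\delta/2)\lambda\}\le\frac{(\ln n)^{-\delta/2}}{C_1}+O(1/\lambda)\to0.\qquad\square
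$$

**Proof of Theorem 4.** Take $\Delta$ in a fixed direction with $\|\Delta\|=c_0(hm/n)^{1/2}$. If $c_0$ is small, then $\theta_0+\Delta\in\Theta$. Let $P_1=P_{\Delta,h}$, and let $\eta_0$ and $\eta_1$ be the response probabilities under $P_0$ and $P_1$. By (6) and the boundedness of $f$ and $g$,

$$
E|\eta_1(x)-\eta_0(x)|\le C\,E\int(|w^\top\Delta|-h|u|)_+\,du=\frac{C\,E(w^\top\Delta)^2}h\le\frac m{2n},
$$

after decreasing $c_0$ if necessary.

Couple the two samples by using the same covariates and putting $y_i^j=I\{U_i\le\eta_j(x_i)\}$, with independent uniform variables $U_i$. The number of differing responses is binomial, with mean and variance at most $m/2$. By Chebyshev's inequality, it exceeds $m$ with probability at most $2/m$.

Given the sample from $P_0$, the rule draws $(y_i^1)$ from its conditional distribution under this coupling. It substitutes these responses if at most $m$ of them differ from the original ones, and otherwise changes nothing. Its output equals a clean sample from $P_1$ with probability at least $1-2/m$. $\square$

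**Proof of Corollary 1.** In each part $m\to\infty$. By Theorem 4, the distributions of $\hat\theta$ under $P_1$ and under contaminated $P_0$ differ by $o(1)$ in total variation.

For (a) and (c), take $h=1/2$, so that $\|\theta_1-\theta_0\|>2c_1(m/n)^{1/2}$.

In (a), choose $C'$ so large that $Cr(1)\le c_1(m/n)^{1/2}$. With probability tending to one, $\hat\theta$ is within this distance of $\theta_1$, and hence at least this far from $\theta_0$.

In (c), $n^{-1/2}=o\{(m/n)^{1/2}\}$, and the same argument applies with the roles of $\theta_0$ and $\theta_1$ exchanged. For the converse, use $\tilde\theta$ if $\|\tilde\theta-\bar\theta\|\le\omega_n(m/n)^{1/2}$, and $\bar\theta$ otherwise. Both required properties follow from Lemma 1 and $m\ge n^{1/3}$.

For (b), take $m=\varepsilon n$. Then $P_1$ does not depend on $n$. Consistency at $P_1$ gives $\hat\theta\to\theta_1$ in probability under contaminated $P_0$ as well. $\square$
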